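# Single-Path Routing of Time-varying Traffic on Expanders with Load-Independent Additive Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much is lost when a fixed routing for $K$ traffic profiles may use only one path per demand. Consider an undirected network with $N$ nodes, link capacities at least 1, and conductance at least $\phi\le1$. We give a randomized algorithm, polynomial in real arithmetic, that turns any multi-path routing into a single-path routing. On every link and in every profile, the utilization grows by at most $O(\sqrt{(K+\log N)\log N/\phi})$ times the largest demand of the profile. The bound does not depend on the link loads, the number of demands or the path lengths.**

**We also prove lower bounds, using several traffic classes per ingress-egress pair. Some bounded-degree expanders force an additive loss of $\Omega(\sqrt{K\log N})$ times the largest demand, even in the mean maximum utilization. For constant conductance and $K\ge\log N$, the worst-case loss is thus determined up to a constant factor. The exponent $1/2$ of $1/\phi$ is also optimal.**

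Keywords: Traffic engineering, Unsplittable flow, Iterated rounding, Expanders, Discrepancy.

## I. Introduction

A network is simplest to operate when each demand follows one path that does not change with the traffic. Kashyap, Bhattacharjee, La, Shayman and Tabatabaee [1] model the traffic by profiles $T_1,\dots,T_K$ with probabilities $p_1,\dots,p_K$. They seek a single-path routing $f$ that minimizes

$$cost(f)=\sum_{k=1}^K p_k\max_e \mathrm{Util}_e(f,T_k).\tag{1}$$

Their analysis gives a ratio of $O(\log(KN)/\log\log(KN))$, but their experiments suggest much more. On small-world ISP topologies, iterated rounding came within 0.2% of the multi-path optimum. They concluded that on suitable topologies multi-path routing is unnecessary.

We prove a theorem of this kind for arbitrary traffic. The topological property we use is conductance, which is constant for random regular graphs and for preferential attachment models of the Internet [2]. With the loss measured in units of the largest demand, our contributions are:

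- On an undirected network with capacities at least 1 and conductance at least $\phi$, any multi-path routing can be made single-path with additive loss $O(\sqrt{(K+\log N)\log N/\phi})$. This holds for all links and all profiles at once (Theorem 4.1).
- Some bounded-degree expanders force a loss of $\Omega(\sqrt{K\log N})$ in (1), for every $K$ (Theorem 5.1). This matches the upper bound when $K\ge\log N$.
- For every $\epsilon>0$, some networks of size polynomial in $1/\phi$ force a loss of $\Omega(\sqrt K\,\phi^{-1/2+\epsilon})$ (Theorem 5.2).

Both lower bounds use several traffic classes per pair, an extension that [1] allows.

The first item is the main result. To our knowledge it is new even for $K=1$. There it says that any multicommodity flow on an expander can be made unsplittable with additive loss $O(\log N)$.

### A. Related Work

Dinitz, Garg and Goemans [3] showed that for one profile and one source, an additive loss of one largest demand suffices. Kumar and Swamy [4] give recent versions with costs. For many sources and one profile, a constant additive loss is known for special structures. These include rings [5], outerplanar graphs [6], and fully planar and stellar-planar instances (see [7]).

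On expanders, the earlier bounds we know grow polynomially with the load or with $N$. Take unit capacities, demands at most 1, and maximum load $L$.

- Randomized rounding [8] loses $O(\sqrt{L\log(KN)}+\log(KN))$.
- If all paths have at most $d$ links, the rounding theorem of Karp et al. [9] loses $O(Kd)$. The recent solution of the Komlós problem [10] improves this to $O(\sqrt{Kd})$.
- The shortening lemma of Kolman and Scheideler [11] gives $d=O(\log N/(\epsilon\phi))$ at extra load $\epsilon L$. Combined with the previous item, it gives loss $O((KL\log N)^{1/3}+\sqrt{K\log N})$ for constant $\phi$.

Theorem 4.1 has no dependence on $L$. For small $L$, the earlier bounds can be better.

We use several known ideas. Rounding by a random walk in a subspace is from [12], [13]. Moving orthogonally to the gradient of a potential is used in [14], and barrier potentials with a variance-compensating term in [15]. Our detours pass through a random node [16] and rely on the Leighton–Rao theorem [17]. The new ingredient is to cut out the middle parts of paths during the walk, at places chosen so that the detours stay cheap.

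The lower bounds use the determinant method of [18], a girth argument in the spirit of [19], and layered graphs modeled on those of Hesse [20] and of Abboud, Bodwin and Pettie [21].

Section II defines the model and Section III gives two tools. Section IV presents the algorithm, Section V the lower bounds, and Section VI concludes. The theorems are proved in the Appendix.

## II. Network Model and Problem Statement

The network is a connected simple undirected graph $G=(V,E)$ with $N\ge2$ nodes and $m$ links. Units are chosen so that every capacity $c_e$ is at least 1. For $S\subset V$, let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, and $\mathrm{cap}(S)$ the total capacity of the links leaving $S$. The network has *conductance at least* $\phi\in(0,1]$ if

$$\mathrm{cap}(S)\ge\phi\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}\quad\text{for all }S.\tag{2}$$

For unit capacities this is the usual definition, and larger capacities only help.

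Each demand has an ingress, a different egress, and a nonnegative size in each profile. Several demands (classes) may have the same ends. A *route* $P$ is a demand together with a simple path between its ends.

A routing $x$ is a list of routes with weights $x_P\ge0$ that sum to 1 for each demand. It is *single-path* if all weights are 0 or 1. A route is *live* if $0<x_P<1$. Table I gives the remaining notation, and $\log$ has base 2.

**TABLE I: NOTATION**

| Symbol | Definition |
|---|---|
| $t_P^k$ | Size in profile $T_k$ of the demand of route $P$ |
| $D_k$ | Largest demand in $T_k$ |
| $\mathrm{Load}_e(x,T_k)$ | $\sum_{P\ni e}t_P^kx_P$ |
| $\mathrm{Util}_e(x,T_k)$ | $\mathrm{Load}_e(x,T_k)/c_e$ |
| $OPT$ | Minimum of (1) over multi-path routings |
| $\Delta$ | $\sqrt{(K+\log N)\log N/\phi}$ |

A routing of cost $OPT$ is found by linear programming and path decomposition [1]. Our problem is to round it, or any other routing. The output may use paths that the input does not use.

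## III. Segments and Detours

The first tool selects a middle part of each path, called its *segment*. The ends of the segments are well spread, and few links are used outside the segments.

*Lemma 3.1:* Given $n$ paths and an integer $B\ge1$, one can find a set $F\subseteq E$ and a possibly empty subpath $I_P$ of each path $P$ such that:

(a) $|F|\le2n/B$, and every link of $P$ outside $I_P$ lies in $F$;

(b) each node $v$ is an end of at most $\min\{B,n\}\deg(v)$ nonempty segments;

(c) if $n\ge Bm$, all segments are empty.

*Proof:* If $n\ge Bm$, take $F=E$. Otherwise we place tokens on links, and call a link full once it holds $B$ tokens. Process the paths in any order.

If all links of $P$ are full, let $I_P$ be empty. If not, let $I_P$ run from the first to the last non-full link of $P$, inclusive. Put a token on each of these two links, or one token if they coincide.

Let $F$ be the final set of full links. At most $2n$ tokens are used, which gives (a). A segment ending at $v$ has its own token on a link at $v$, which gives (b). ∎

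The second tool reconnects a path after a segment has been cut out. Let $\pi(u)=\deg(u)/2m$.

*Lemma 3.2:* Suppose $0\le b(v)\le R\deg(v)$ for all $v$, and let $|b|=\sum_vb(v)$. For each $v$ with $b(v)>0$, one can efficiently sample a walk $\Gamma_v$ from $v$ to a node with distribution $\pi$, so that for every link $e$,

$$\sum_vb(v)\Pr[e\in\Gamma_v]=O\Big(\frac{c_e}{\phi}\Big(R+\frac{|b|}{m}\log N\Big)\Big).$$

The walk can also be sampled conditionally on its last node.

*Proof:* First move the supply $b$ to the distribution $|b|\pi$. The net supply of a set $S$ is at most $b(S)\le R\,\mathrm{vol}(S)$. It is also at most $|b|\pi(V\setminus S)\le R\,\mathrm{vol}(V\setminus S)$. By (2) and the max-flow min-cut theorem, there is such a flow with utilization at most $R/\phi$.

Next send $|b|\pi(u)\pi(u')$ from $u$ to $u'$, for all $u,u'$. The Leighton–Rao theorem [17] concerns product demands such as $\pi(u)\pi(u')$. It states that if every cut has capacity at least $\alpha$ times the demand crossing it, then $\Omega(\alpha/\log N)$ times the demands can be routed within the capacities. By (2), we have $\mathrm{cap}(S)\ge2m\phi\,\pi(S)\pi(V\setminus S)$. So the second flow has utilization $O(|b|\log N/(m\phi))$.

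Decompose both flows into paths, and sample paths in proportion to their flow. The walk $\Gamma_v$ follows the first flow from $v$ to some node $u$. It then follows the second flow from $u$ to an independent $u'\sim\pi$. ∎

## IV. Single Path Routing by Iterated Rounding with Detours

### A. Outline

The weights of the live routes perform a random walk until no route is live. Suppose we apply Lemma 3.1 with $B$ a large multiple of $K$. Then $F$ is so small that the walk can keep all $K$ loads fixed on every link of $F$.

On any other link, all live traffic lies in segments. Cutting segments out at a small rate $\eta$ gives the load a downward drift of at least $\eta$ times its variance. The typical excess is then about $1/\eta$, however large the load is. The detours cost about $\eta K\log N/\phi$, and we balance these two terms.

A union bound over links and profiles would lose a further logarithm. To avoid this we use several values of $B$. On links that can afford a few equations, but fewer than $K$, a barrier potential controls the excess.

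### B. The Algorithm

Divide each nonzero profile by $D_k$, so that all sizes lie in $[0,1]$. Let $n_0>0$ be the initial number of live routes. Put $J=\lfloor\log_3K\rfloor$ and $\gamma=\gamma_0/(Kmn_0^3)$, where $\gamma_0\le1/16$ is a small absolute constant. For $0\le j\le J$, put

$$B_j=\Big\lceil\frac{44K}{3^j}\Big\rceil,\qquad
\eta_j=\begin{cases}2^{j+5}/\Delta,&j<J,\\ \ln(20Km)/\Delta,&j=J,\end{cases}\qquad q_j=\gamma^2\eta_j .$$

Put also $q_{-1}=0$.

**Algorithm 1** Iterated Rounding with Detours

1: Set all *discounts* $w_{P,e}=1$ and all *margins* $u_{e,k}=1$.

2: While the number $n$ of live routes is positive, repeat:

- (a) For each $j=0,\dots,J$, apply Lemma 3.1 to the live routes with $B=B_j$, obtaining a set $F_j$. Record each nonempty segment $I_P$ with *rate* $q_j$, and divide $w_{P,e}$ by $1+q_j$ for all $e\in I_P$. The *level* of a link is the least $j$ such that $F_j$ contains it, or $J+1$ if there is none.
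- (b) Let $a_{e,k}\in\mathbb R^n$ have entry $t_P^kw_{P,e}\sqrt{x_P}$ for each live $P\ni e$, and 0 elsewhere. Let $W$ be the space of all $\zeta\in\mathbb R^n$ that satisfy:
  - (i) $\sum_P\sqrt{x_P}\,\zeta_P=0$, summed over the live routes of each demand;
  - (ii) $\langle a_{e,k},\zeta\rangle=0$ if $e$ has level 0, or if $e$ has level $j\in[1,J]$ and $u_{e,k}\le2^{-j-1}$;
  - (iii) $\sum_ku_{e,k}^{-3}\langle a_{e,k},\zeta\rangle=0$ if $e$ has level in $[1,J]$.
- (c) Let $\zeta$ be the orthogonal projection onto $W$ of a uniformly random vector in $\{\pm1\}^n$. Let $\gamma'\le\gamma$ be maximal with $\gamma'|\zeta_P|\le\sqrt{x_P}$ for all live $P$. Draw an independent uniform sign $\sigma$, and add $\sigma\gamma'\sqrt{x_P}\,\zeta_P$ to each live $x_P$.
- (d) For a link $e$ of level $j$, put
$$\delta_{e,k}=\sigma\gamma'\langle a_{e,k},\zeta\rangle,\qquad r_{e,k}=q_{j-1}\|a_{e,k}\|^2 .$$
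If $1\le j\le J$, subtract $(\delta_{e,k}-r_{e,k})/\Delta$ from $u_{e,k}$. Stop with failure if $\Phi_e:=\sum_ku_{e,k}^{-2}$ exceeds $4K$ for some $e$.

3: Let $b(v)$ be the total rate of all recorded segments with an end at $v$. Apply Lemma 3.2 to $b$.

4: Each demand now has one route of weight 1. Mark its recorded segments independently, a segment of rate $q$ with probability $1-(1+q)^{-2}$.

5: Do the following independently for each route with a marked segment. Let $v$ and $v'$ be the first and last of its nodes that lie in marked segments. Draw a node from $\pi$, and sample $\Gamma_v$ and $\Gamma_{v'}$ conditioned to end there. Replace the part of the route between $v$ and $v'$ by this *detour*, and erase loops.

*Theorem 4.1:* There is an absolute constant $C$ with the following property. Let $G$ be an undirected network with capacities at least 1 and conductance at least $\phi$. For any profiles and any routing $x$, with probability at least $3/4$ Algorithm 1 returns a single-path routing $f$ with

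$$\mathrm{Util}_e(f,T_k)\le\mathrm{Util}_e(x,T_k)+C\,D_k\sqrt{\frac{(K+\log N)\log N}{\phi}}\quad\text{for all }e,k .$$

The expected number of real arithmetic operations, square roots included, is polynomial. In particular, starting from an optimal $x$ gives $cost(f)\le OPT+C\Delta\sum_kp_kD_k$.

*Proof:* See Appendix A.

If $\phi$ is unknown, one can try all powers of two between $1/2m$ and 1 and keep the best output.

## V. Lower Bounds and Discussion

Say that a network with unit capacities *has gap $g$ for $K$* if there are $K$ equiprobable profiles, with all demands in $[0,1]$ and several classes per pair allowed, for which every single-path routing costs at least $OPT+g$.

### A. Dependence on the number of profiles and nodes

*Theorem 5.1:* There is a constant $c>0$ and an infinite family of networks, of maximum degree 7 and conductance at least $1/12$, that have gap $c\sqrt{K\log N}$ for every $K\ge1$.

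*Proof:* See Appendix C.

### B. Dependence on the topology

*Theorem 5.2:* For every $\epsilon>0$ there is $c>0$ such that the following holds for arbitrarily small values of $\phi$. Some network with conductance at least $\phi$ and at most $\phi^{-1/c}$ nodes has gap $c\sqrt K\,\phi^{-1/2+\epsilon}$ for every $K\ge1$. One of its nodes is adjacent to all others.

*Proof:* See Appendix D.

In [1], the success of single-path routing is attributed to a few high-degree nodes that create short paths. Theorems 4.1 and 5.2 refine this explanation. If one hub is adjacent to all nodes and the other degrees are bounded, then the conductance is constant and the loss is small. Without the degree bound, even a network of diameter two can force a loss polynomial in $N$.

## VI. Conclusion

On undirected networks of good conductance, giving up multi-path routing costs an additive amount that does not grow with the load. For constant conductance and $K\ge\log N$, with traffic classes allowed, the worst case is $\Theta(\sqrt{K\log N})$ times the largest demand. For $K<\log N$, it lies between $\Omega(\sqrt{K\log N})$ and $O(\log N)$. We have not closed that gap.

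## Appendix

### A. Proof of Theorem 4.1

Expectations about a single iteration are conditional on the past. By (i) and the choice of $\gamma'$, the vector $x$ remains a routing. A route that stops being live never becomes live again.

The entries of $a_{e,k}$ lie in $[0,1]$, and $\|\zeta\|^2\le n_0$. Also $\eta_j\le16K$ for $j<J$, and $\Delta\ge\sqrt K$. At the start of an iteration we have $\Phi_e\le4K$. So, as long as the margins are positive, a link of level in $[1,J]$ satisfies

$$|\delta_{e,k}|\le\gamma n_0\le\tfrac1{16},\qquad r_{e,k}\le16K\gamma^2n_0\le\gamma n_0,\qquad\Delta u_{e,k}\ge\tfrac12 .\tag{3}$$

Step 2(d) multiplies $u_{e,k}$ by $1-y_k$, where $y_k=(\delta_{e,k}-r_{e,k})/(\Delta u_{e,k})$. By (3), $|y_k|\le1/4$. Hence the margins stay positive, and (3) always holds.

Let $n_s$ be the number of live routes in iteration $s$.

*Lemma A.1:* For every $z>0$, we have $\mathbb E\sum_s\gamma^2n_s\mathbf 1[n_s\le z]\le64z$. In particular, the expected number of iterations is at most $64n_0/\gamma^2$.

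*Proof:* We first count the equations that define $W$. There are at most $n/2$ of type (i). Since $\Phi_e\le4K$, at most $K4^{-j}$ margins of $e$ are at most $2^{-j-1}$. So a link of level $j\le J$ contributes at most $K4^{-j}+1$ equations. By Lemma 3.1(a), the links contribute at most

$$\sum_{j=0}^J(K4^{-j}+1)\frac{2n\,3^j}{44K}\le\frac{2n}{44}\Big(4+\frac32\Big)=\frac n4 .$$

Therefore $\mathbb E\|\zeta\|^2=\dim W\ge n/4$.

Let $\Psi$ be $\sum_{P:x_P>0}(1+\sqrt{x_P})$ minus twice the number of demands. Then $0\le\Psi\le2n$. For $|y|\le x$,

$$\tfrac12\big(\sqrt{x+y}+\sqrt{x-y}\big)\le\sqrt x-\frac{y^2}{8x^{3/2}} .$$

Fix $\zeta$ and average over $\sigma$. If $\gamma'=\gamma$, this inequality and $x_P\le1$ show that $\Psi$ falls by at least $\gamma^2\|\zeta\|^2/8$ on average. If $\gamma'<\gamma$, some weight becomes 0 with probability at least $1/2$. Then $\Psi$ falls on average by at least $1/2\ge\gamma^2\|\zeta\|^2/8$.

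So the expected decrease of $\Psi$ is at least $\gamma^2n/32$. Sum this from the first iteration with $n_s\le z$, at which $\Psi\le2z$. ∎

Define the *discounted load* $Z_{e,k}=\sum_{P\ni e}t_P^kw_{P,e}x_P$. Initially it equals the load of the input routing.

*Lemma A.2:* With probability at least $9/10$, the algorithm does not fail, and every $Z_{e,k}$ ends at most $2\Delta$ above its initial value.

*Proof:* Let $e$ have level $j\ge1$. Then $e\notin F_{j-1}$. By Lemma 3.1(a), step 2(a) divides $w_{P,e}$ by at least $1+q_{j-1}$ for every live $P\ni e$. In terms of the new discounts, this lowers $Z_{e,k}$ by at least

$$q_{j-1}\sum_{\text{live }P\ni e}t_P^kw_{P,e}x_P\ \ge\ q_{j-1}\|a_{e,k}\|^2=r_{e,k}.$$

Step 2(c) then adds $\delta_{e,k}$. So an iteration raises $Z_{e,k}$ by at most $\delta_{e,k}-r_{e,k}$. At level 0 we have $\delta_{e,k}=0$, and $Z_{e,k}$ does not rise. We sum separately over the two other kinds of iterations.

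*Iterations in which $e$ has level in $[1,J]$.* Over these, the sum of $\delta_{e,k}-r_{e,k}$ is $\Delta(1-u_{e,k})<\Delta$. It remains to bound the probability of failure. We drop the index $e$.

For $|y|\le1/2$ we have $(1-y)^{-2}\le1+2y+8y^2$. By (iii), $\sum_ku_k^{-3}\delta_k=0$. So one iteration raises $\Phi$ by at most

$$\xi=\sum_k\Big(\frac{8(\delta_k-r_k)^2}{\Delta^2u_k^4}-\frac{2r_k}{\Delta u_k^3}\Big).$$

The sign $\sigma$ gives $\mathbb E\delta_k=0$. By (3), $r_k^2\le r_k\Delta u_k/8$. If $u_k\le2^{-j-1}$, then $\delta_k=0$. Otherwise

$$\mathbb E\delta_k^2\le\gamma^2\|a_k\|^2=\frac{r_k}{\eta_{j-1}}=\frac{r_k\Delta}{2^{j+4}}\le\frac{r_k\Delta u_k}{8}.$$

In both cases $\mathbb E(\delta_k-r_k)^2\le r_k\Delta u_k/4$, so $\mathbb E\xi\le0$. Also $|\xi|=O(K^2n_0^2\gamma^2)$, by (3) and $\Phi\le4K$.

The potential $\Phi$ starts at $K$. Failure at $e$ therefore requires the martingale $\sum(\xi-\mathbb E\xi)$ to exceed $3K$. By Lemma A.1, its total variance is $O(K^4n_0^5\gamma^2)$. Kolmogorov's maximal inequality bounds the probability by $O(K^2n_0^5\gamma^2)$. For small $\gamma_0$ this is at most $1/(20m)$.

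*Iterations in which $e$ has level $J+1$.* Put $\lambda=2\eta_J$. The number $\langle a_{e,k},\zeta\rangle$ is a sum of independent signs whose coefficient vector has norm at most $\|a_{e,k}\|$. Averaging first over $\sigma$ gives

$$\mathbb E\exp(\lambda\delta_{e,k})\le\mathbb E\cosh(\lambda\gamma\langle a_{e,k},\zeta\rangle)\le\exp\big(\lambda^2\gamma^2\|a_{e,k}\|^2/2\big)=\exp(\lambda r_{e,k}).$$

Thus $\exp(\lambda\sum(\delta_{e,k}-r_{e,k}))$, with the sum taken over these iterations, is a nonnegative supermartingale. The sum exceeds $\Delta$ with probability at most $\exp(-\lambda\Delta)\le1/(20Km)$.

A union bound over links and profiles finishes the proof. ∎

*Lemma A.3:* With probability at least $19/20$, the bound of Lemma 3.2 for the vector $b$ of recorded rates is $O(c_e\Delta)$.

*Proof:* Let $\Theta=\sum_j\eta_jB_j$. Since $B_j\le45K/3^j$ and $B_J\le132$, we have $\Theta=O((K+\log N)/\Delta)$. By Lemma 3.1(b) and (c), we may take

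$$R=\sum_{s,j}q_j\min\{B_j,n_s\}\,\mathbf 1[n_s<B_jm],$$

and we have $|b|\le2\sum_{s,j}q_jn_s\mathbf 1[n_s<B_jm]$. Lemma A.1 gives $\mathbb E|b|\le128m\Theta$.

To bound $R$, fix $j$. Split the iterations into those with $n_s\le B_j$ and those with $2^{i-1}B_j<n_s\le2^iB_j$, for $1\le i\le\lceil\log m\rceil$. By Lemma A.1, each range contributes at most $128\eta_jB_j$ in expectation. So $\mathbb ER=O(\Theta\log N)$.

Now apply Markov's inequality, and note that $\Theta\log N/\phi=O(\Delta)$. ∎

To prove the theorem, condition on an outcome of step 2 that satisfies Lemmas A.2 and A.3. A link of a final path lies either on a detour, or on the selected route outside all marked segments. Let $Y_{e,k}$ be the load of the second kind.

A link $e$ of a selected route $P$ avoids all marked segments with probability $w_{P,e}^2$, independently for different routes. For $t,w\in[0,1]$,

$$\exp(tw)-1-w^2(\exp(t)-1)=\sum_{i\ge1}\frac{t^i(w^i-w^2)}{i!}\ge tw(1-w)\Big(1-\sum_{i\ge3}\frac{i-2}{i!}\Big)\ge0 .$$

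Hence $\mathbb E\exp(Y_{e,k})\le\exp(Z_{e,k})$. With probability at least $19/20$, we get $Y_{e,k}\le Z_{e,k}+\ln(20Km)$ for all $e,k$.

A segment of rate $q$ is marked with probability at most $2q$, and both ends of a detour are ends of marked segments. So the expected number of detours that contain $e$ is at most

$$2\sum_vb(v)\Pr[e\in\Gamma_v]=O(c_e\Delta).$$

Detours of different demands are independent. By the Chernoff bound, with probability at least $19/20$ every link $e$ lies on $O(c_e\Delta+\log N)$ detours. Each detour carries at most 1 in each profile.

Since $\ln(20Km)=O(\Delta)$ and $c_e\ge1$, every load grows by $O(c_e\Delta)$. The excluded events have total probability at most $1/4$. Undoing the scaling gives the stated inequality, and Lemma A.1 gives the running time. ∎

### B. Two Lemmas for the Lower Bounds

From here on, auxiliary symbols are defined afresh. Give the links of a unit-capacity network positive integer lengths $\ell$, with total $\Lambda$. Let $\kappa\ge1$. Two paths $P^0,P^1$ with the same ends and the same length form a *$\kappa$-rigid pair* if every path $Q$ between these ends satisfies

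$$\min_{b\in\{0,1\}}|P^b\setminus Q|\le\kappa\,(\ell(Q)-\ell(P^0)).$$

Here paths are viewed as sets of links.

*Lemma B.1:* Suppose every link is the unique shortest path between its ends. Let $(P_i^0,P_i^1)$, $i\le n$, be $\kappa$-rigid pairs. Let $e_1,\dots,e_n,e_1',\dots,e_n'$ be distinct links, and put

$$A_{ji}=\mathbf 1[e_j\in P_i^1]-\mathbf 1[e_j\in P_i^0].$$

Suppose that the same formula for the links $e_j'$ gives $-A$, and that $|\det A|\ge a^n$ with $a>0$. Then for every $K$ the network has gap $an\sqrt K/(125\kappa\Lambda)$.

*Proof:* Let $K'$ be the largest power of two not exceeding $K$. The profiles after the first $K'$ are zero.

Let $U$ be the Sylvester–Hadamard matrix of order $K'$. Its entries sum to $K'$, so the matrix determinant lemma gives $\det(U+\mathbf 1\mathbf 1^{T})=2\det U$. Thus the 0/1 matrix $B=(U+\mathbf 1\mathbf 1^{T})/2$ has $|\det B|\ge(\sqrt{K'}/2)^{K'}$.

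For $i\le n$ and $l\le K'$, create a demand $(i,l)$ between the ends of pair $i$, with size $B_{kl}$ in profile $k$. Put $\nu=nK'$ and $\delta=a\sqrt{K'}/22$. We claim that some $x\in[0,1]^\nu$ satisfies

$$\|(A\otimes B)(z-x)\|_1>\delta\nu\quad\text{for all }z\in\{0,1\}^\nu.\tag{4}$$

The $\ell_1$ ball of radius $\delta\nu$ has volume $(2\delta\nu)^\nu/\nu!<(5.5\,\delta)^\nu$. Also $|\det(A\otimes B)|\ge(a\sqrt{K'}/2)^\nu$. So the points that violate (4) have total volume less than $(22\delta/(a\sqrt{K'}))^\nu=1$. This proves the claim.

Route the fraction $x_{il}$ of demand $(i,l)$ on $P_i^1$ and the rest on $P_i^0$. Let $L$ be an integer exceeding all resulting loads. For each link, add $L$ demands between its ends, routed on that link. Choose their sizes in $[0,1]$ so that its load is exactly $L$ in each of the first $K'$ profiles. Call all the paths named so far *canonical*.

Take any single-path routing. In profile $k\le K'$, let its loads be $y_{e,k}$, with maximum $L+\theta_k$. Its total excess length over the canonical paths, weighted by demand size, is

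$$X_k=\sum_e\ell(e)(y_{e,k}-L)\le\Lambda\theta_k .$$

Canonical paths are shortest, so $X_k\ge0$ and $\theta_k\ge0$.

Now move every demand to a canonical path that adds the fewest new links. By rigidity, and by uniqueness of the one-link shortest paths, the load added in profile $k$ is at most $\kappa X_k$ in total. The new loads $y^*$ therefore satisfy

$$\sum_e(y^*_{e,k}-L)_+\le m\theta_k+\kappa X_k\le2\kappa\Lambda\theta_k .$$

Let $z$ record the new choices. The links $e_j$ and $e_j'$ together contribute $|((A\otimes B)(z-x))_{jk}|$ to the left side. Summing over $k$ and using (4) gives

$$\frac1K\sum_k\theta_k\ge\frac{\delta nK'}{2\kappa\Lambda K}\ge\frac{an\sqrt K}{125\kappa\Lambda}.\qquad∎$$

*Lemma B.2:* Let $v$ be a random vector in $\mathbb R^M$ with $\|v\|^2=s$. Suppose $\mathbb E\langle v,v'\rangle^2\le\beta s^2/M$ for an independent copy $v'$. Suppose also that $v$ is always within distance $\sqrt s/5$ of a member of a set $\mathcal V$. Then, for $n=\lceil M/4\beta\rceil$, some $n$ members of $\mathcal V$ have an $n\times n$ minor of absolute value at least $(2^{-2\beta-1}\sqrt s)^n$.

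*Proof:* The matrix $\Sigma=\mathbb E\,vv^T$ has $\|\Sigma\|_F^2=\mathbb E\langle v,v'\rangle^2$. If $\Pi$ is an orthogonal projection of rank at most $M/4\beta$, then

$$\mathbb E\|\Pi v\|^2=\mathrm{tr}(\Pi\Sigma)\le\|\Pi\|_F\|\Sigma\|_F\le s/2 .$$

So some member of $\mathcal V$ has distance at least $\sqrt{s/2}-\sqrt s/5\ge\sqrt s/2$ from the range of $\Pi$. Choosing $n$ members greedily gives a Gram determinant of at least $(s/4)^n$. By the Cauchy–Binet formula, this determinant is a sum of at most $2^M\le2^{4\beta n}$ squared minors. ∎

### C. Proof of Theorem 5.1

By [22], there are infinitely many 6-regular graphs $G_0$ with $N_0$ nodes and girth $\Omega(\log N_0)$, in which all eigenvalues but one have absolute value at most $2\sqrt5$. Take a large one. Let $M=3N_0$, $H=\lfloor\text{girth}/10\rfloor$ and $r=\lceil\log_5H\rceil$. We may assume $4r\le H/25$.

Let $T$ be a maximal set of nodes with pairwise distances above $2r$. Every node is within distance $2r$ of $T$. The balls of radius $r$ around $T$ are disjoint and have at least $H$ nodes each, so $|T|\le N_0/H$.

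*The network.* Take the bipartite double cover of $G_0$. It has nodes $(v,0),(v,1)$, and links $(u,b)(v,1-b)$ for each link $uv$. Give these links length 1. For each $v\in T$, add a *terminal* joined to $(v,0)$ and $(v,1)$ by links of length $2H$. Then $\Lambda=O(M)$, and every link is the unique shortest path between its ends.

The second eigenvalue of the cover is at most $2\sqrt5$. Given a cut, take a side $S$ whose part $S_0$ in the cover has at most $N_0$ nodes. Let $z$ terminals of $S$ have no neighbor in $S_0$. Then $\mathrm{cap}(S)\ge(3-\sqrt5)|S_0|+2z$ and $\mathrm{vol}(S)\le9|S_0|+2z$. So the conductance is at least $1/12$.

*Rigid pairs.* Let $P$ be a path of $G_0$ with at most $2H$ links between distinct nodes of $T$. Extend its two lifts to the terminals, obtaining $P^0$ and $P^1$. These have length at most $6H$ and at most $2H+2$ links.

Let $Q$ be any other path with the same ends. If $Q$ visits a third terminal, its length is at least $8H$. Otherwise its interior projects to a non-backtracking walk different from $P$. That walk and $P$ together contain a cycle, so the walk has at least $8H$ links. In both cases the excess length is at least $2H$, so the pair is 2-rigid.

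*The determinant.* Fix one lift $\hat e$ of each link $e$ of $G_0$, and put $\chi_P(e)=\mathbf 1[\hat e\in P^1]-\mathbf 1[\hat e\in P^0]$. This vector is $\pm1$ on $P$ and 0 elsewhere. The other lifts give $-\chi_P$. Let $\mathcal V$ be the set of all $\chi_P$.

Let $R$ be a uniformly random path of $G_0$ with $H$ links. Extend both of its ends to $T$ by shortest paths and erase backtracking. The result is a path $P$ as above that differs from $R$ in at most $4r$ links. Let $v$ equal $\chi_P$ on $R\cap P$, 1 on $R\setminus P$, and 0 elsewhere. Then $\|v\|^2=H$ and $\|v-\chi_P\|\le\sqrt H/5$.

Consider two links that are $i$ steps apart on $R$. By the girth, an independent copy $R'$ contains both only if it contains the subpath between them. This has probability at most $5^{-i}H/M$. Hence

$$\mathbb E\langle v,v'\rangle^2\le\mathbb E|R\cap R'|^2\le\tfrac32H^2/M .$$

Lemma B.2 gives $n=\Omega(M)$ and $a=\Omega(\sqrt H)$. Lemma B.1 then gives gap $\Omega(\sqrt{KH})=\Omega(\sqrt{K\log N})$. ∎

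### D. Proof of Theorem 5.2

Fix an integer $d\ge1/\epsilon$. Constants may depend on $d$. Let $h\ge2$ be an integer, and put $H=h^d$.

We build layered graphs $X_0,\dots,X_d$. The graph $X_j$ has $3h^j$ layers of $\omega_j$ nodes each. The nodes of the first and last layers are its *inputs* and *outputs*. Links join consecutive layers, and all links between two given layers have the same length. Some links are called *basic*.

Each $X_j$ comes with a family $\mathcal P_j$ of input–output paths that visit each layer once, such that:

1. Each path has $2h^j$ basic links and length at most $(j+2)h^j$. Each basic link lies on exactly $H$ paths.
2. If $P\in\mathcal P_j$, and $Q$ is a path of $X_j$ with the same ends, then $|P\setminus Q|\le2h(\ell(Q)-\ell(P))$.
3. Two distinct paths share at most $2^j$ basic links.

*Base.* The graph $X_0$ has three layers, each a copy of $[H]^2$. Links from the first layer to the second join all nodes with equal second coordinate. Links from the second layer to the third join all nodes with equal first coordinate. All links are basic and have length 1. The family $\mathcal P_0$ consists of the unique two-link paths from each input to each output. The three properties are immediate.

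*Step.* Number the inputs and the outputs of $X_{j-1}$ from 1 to $\omega=\omega_{j-1}$. Let $q=h\omega^2+1$. The graph $X_j$ has $h$ stages, each consisting of copies of $X_{j-1}$ indexed by $g\in\mathbb Z_q^4$. Even stages are mirrored. Consecutive stages are joined by new links of length $h^{j-1}$:

- After an odd stage, output $b$ of copy $g$ is joined to output $b$ of copy $g+(b,b^2,0,0)$.
- After an even stage, input $a$ of copy $g$ is joined to input $a$ of copy $g+(0,0,a,a^2)$.

A path of $\mathcal P_j$ is given by a starting copy and some $P\in\mathcal P_{j-1}$. It follows $P$ in odd stages and the reverse of $P$ in even stages. Property 1 follows directly.

For property 2, suppose first that $Q$ crosses a new link backwards. Then its excess length is at least $2h^{j-1}$. The given path has fewer than $3h^j$ links, so the inequality holds.

Otherwise $Q$ crosses each stage once. Let it leave the odd stages $s<h$ at outputs $b_s$, where the given path uses $b$. Both paths have the same total displacement, and all sums involved are below $q$. So $\sum_s(b_s-b)=0$ and $\sum_s(b_s^2-b^2)=0$ over the integers. It follows that $\sum_s(b_s-b)^2=0$. The same argument applies to the inputs. Thus both paths use the same new links, and induction applies in each stage.

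For property 3, two distinct paths built from the same $P$ never meet. If they are built from distinct members of $\mathcal P_{j-1}$, then by property 2 those members have distinct end pairs $(a,b)$. The displacement between two stages at distance at least two determines both $a$ and $b$. So the paths share a copy in at most two stages, and property 3 follows by induction.

*The network.* Let $\rho=O(H)$ be the common length of the paths in $\mathcal P_d$. Take two copies of $X_d$. For each input and each output, add a terminal joined to its two copies by links of length $\rho$. Finally add a hub, joined to all other nodes by links of length $3\rho$.

Any other path between the ends of a link contains a link at least as long, and at least one more link. So links are unique shortest paths.

All nodes except the hub have degree at most $2H+1$. For the side $S$ of a cut that misses the hub, we have $\mathrm{cap}(S)\ge|S|$. So the conductance is at least $\phi=1/(2H+1)$. The number of nodes is $N=O(H\omega_d)$, which is polynomial in $H$.

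One copy of $X_d$ has $M=2H^2\omega_d$ basic links, and $|\mathcal P_d|=M/2$. The network has $O(N)$ non-basic links, each of length $O(H)$. Hence $\Lambda=O(M)$.

*Rigid pairs.* Extend the two copies of a path in $\mathcal P_d$ to the terminals. They have length $3\rho$. A path with the same ends that visits the hub or a third terminal has length at least $4\rho$. Every other such path stays in one copy, where property 2 applies. So the pair is $2h$-rigid.

*The determinant.* Let $v\in\mathbb R^M$ indicate the basic links of a uniformly random path in $\mathcal P_d$. Then $\|v\|^2=2H$. By properties 1 and 3,

$$\mathbb E\langle v,v'\rangle^2\le\frac{(2H)^2+2^d\cdot2H\cdot H}{M/2}=(2+2^d)\frac{(2H)^2}{M}.$$

Lemma B.2 gives a minor with $n=\Omega(M)$ and $a=\Omega(\sqrt H)$. Apply Lemma B.1, taking $e_j$ and $e_j'$ to be the two copies of each selected basic link. The gap is

$$\Omega(\sqrt{KH}/h)=\Omega(\sqrt K\,\phi^{-1/2+1/d}).$$

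Letting $h$ grow proves the theorem. ∎

## References

[1] A. Kashyap, B. Bhattacharjee, R. La, M. Shayman, and V. Tabatabaee, "Single-path routing of time-varying traffic," Univ. of Maryland, TR 2006-5, 2006.

[2] M. Mihail, C. Papadimitriou, and A. Saberi, "On certain connectivity properties of the Internet topology," *J. Comput. Syst. Sci.*, 2006.

[3] Y. Dinitz, N. Garg, and M. Goemans, "On the single-source unsplittable flow problem," *Combinatorica*, 1999.

[4] N. Kumar and C. Swamy, "Single-source minimum-cost unsplittable flow in general directed graphs," arXiv:2612.31717, 2026.

[5] A. Schrijver, P. Seymour, and P. Winkler, "The ring loading problem," *SIAM J. Discrete Math.*, 1998.

[6] D. Alemán Espinosa and N. Schlomberg, "Pinning on tight cuts: Improved algorithm and bounds for unsplittable multicommodity flows in outerplanar graphs," *ICALP*, 2026.

[7] J. Poremba and F. B. Shepherd, "A family of well-behaved multiflow instances," arXiv:2611.03858, 2026.

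[8] P. Raghavan and C. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

[9] R. Karp, T. Leighton, R. Rivest, C. Thompson, U. Vazirani, and V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, 1987.

[10] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, and "Vector balancing in polynomial time," arXiv:2609.23540, 2026.

[11] P. Kolman and C. Scheideler, "Improved bounds for the unsplittable flow problem," *J. Algorithms*, 2006.

[12] N. Bansal, "Constructive algorithms for discrepancy minimization," *FOCS*, 2010.

[13] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[14] A. Levy, H. Ramadas, and T. Rothvoss, "Deterministic discrepancy minimization via the multiplicative weight update method," *IPCO*, 2017.

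[15] N. Bansal, A. Laddha, and S. Vempala, "A unified approach to discrepancy minimization," *RANDOM*, 2022.

[16] L. Valiant and G. Brebner, "Universal schemes for parallel communication," *STOC*, 1981.

[17] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

[18] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, 1986.

[19] M. Andrews and L. Zhang, "Hardness of the undirected congestion minimization problem," *SIAM J. Comput.*, 2007.

[20] W. Hesse, "Directed graphs requiring large numbers of shortcuts," *SODA*, 2003.

[21] A. Abboud, G. Bodwin, and S. Pettie, "A hierarchy of lower bounds for sublinear additive spanners," *SIAM J. Comput.*, 2018.

[22] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.
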